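# Some Hadamard Inequalities for the Acyclic Subgraph Polytope Are as Weak as Their Spectrum Allows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every tournament induces a valid inequality for the acyclic subgraph polytope. Goemans and Hall studied the inequalities of Paley tournaments and pointed to the larger class obtained from Hadamard matrices. We determine how weak the inequalities of Hadamard (that is, doubly regular) tournaments can be. In such a tournament on $n$ vertices, an acyclic subgraph has at most $\frac12\binom n2+(\frac1{4\pi}+o(1))n^{3/2}\ln n$ arcs. Our main result is an explicit infinite family of Hadamard tournaments attaining this bound. Thus the logarithm in the Alon–Spencer estimate cannot be removed for this class, and the constant $1/(4\pi)$ is best possible. The construction also gives the asymptotically sharp eigenvalue bound for general tournaments whose spectral radius is at most $\lambda$, whenever $(1+\delta)\sqrt n\le\lambda=o(n)$. Finally, we show that no Hadamard tournament on at least seven vertices is a Möbius ladder, which answers a question of Goemans and Hall about the Paley inequalities.

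## 1 Introduction

The acyclic subgraph polytope $P_{AC}$ has one vertex for each acyclic set of arcs of the complete digraph. Given a tournament $T=(V,A)$ on $n$ vertices, let $l(T)$ be the largest number of arcs in an acyclic subgraph of $T$. Then

$$\sum_{(v,w)\in A}x_{vw}\le l(T) \tag{1}$$

is valid for $P_{AC}$. Its *strength*, in the sense of Goemans and Hall [GH96], is $\binom n2/l(T)$, which is at most 2. By results of Spencer [Sp71] and de la Vega [Ve83], the least possible value of $l(T)$ is $\frac12\binom n2+\Theta(n^{3/2})$, and random tournaments achieve this order with high probability. Their inequalities have strength $2-\Theta(1/\sqrt n)$.

To obtain strong inequalities explicitly, Goemans and Hall used the Paley tournaments, for which Alon and Spencer [AS92] had proved $l(T)\le\frac12\binom n2+O(n^{3/2}\log n)$. They showed that (1) defines a facet for the Paley tournaments on 11 and 19 vertices. They also noted that Hadamard matrices provide a larger class of inequalities, but the additional small examples they tried were not strong.

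We study this class in its standard form, the tournaments associated with skew Hadamard matrices. These are the doubly regular tournaments [RB72]. We call them *Hadamard tournaments*, and we call (1) a *Hadamard inequality* when $T$ is one of them. Satake [Sa19a, Sa19b] extended the Alon–Spencer estimate to all Hadamard tournaments. More generally, he proved for every regular tournament that

$$l(T)\le\tfrac12\tbinom n2+\tfrac12\sqrt{\lambda^2+1}\;n\log_2(2n),$$

where $\lambda$ is the spectral radius of the skew adjacency matrix. Hadamard tournaments have $\lambda=\sqrt n$, which is asymptotically the smallest possible value. These bounds leave open whether all Hadamard inequalities have strength $2-O(1/\sqrt n)$.

We show that they do not. We lower the leading constant in Satake's bound by a factor of $2\pi/\ln2\approx9.06$, and we construct Hadamard tournaments for which the new bound is asymptotically exact (see Table 1). Their inequalities have strength

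$$2-\Big(\frac2\pi+o(1)\Big)\frac{\ln n}{\sqrt n}.$$

A random tournament reaches this strength with only $O(n/\ln^2 n)$ vertices. Like the Paley tournaments, our examples are Cayley tournaments of elementary abelian groups. For every large $N$ there is one of order $(1+o(1))N$.

| Tournaments | $l(T)-\frac12\binom n2$ | Reference |
|---|---|---|
| random, with high probability | $\Theta(n^{3/2})$ | [Sp71, Ve83] |
| Paley | $O(n^{3/2}\ln n)$ | [AS92] |
| all Hadamard | $\le(0.7213\ldots+o(1))\,n^{3/2}\ln n$ | [Sa19a] |
| all Hadamard | $\le(0.0795\ldots+o(1))\,n^{3/2}\ln n$ | Corollary 2 |
| an infinite Hadamard family | $\ge(0.0795\ldots-o(1))\,n^{3/2}\ln n$ | Theorem 7 |

**Table 1.** Bounds on the right-hand side of (1). Here $0.0795\ldots=1/(4\pi)$.

Our upper bound adapts the classical analysis of triangular truncation of matrices [KP70, ACN92], in which a logarithm and the constant $1/\pi$ already appear. A related logarithm separates the gain of a maximum acyclic subgraph from the cut norm in the work of Charikar, Makarychev and Makarychev [CMM07]. Those results concern general matrices or digraphs. The difficulty here is to obtain the extremal behavior, without any loss in the constant, from a skew Hadamard matrix. We are not aware of an earlier family of Hadamard tournaments attaining even the order $n^{3/2}\log n$. Our starting point is a product construction of Turyn [Tu71], which generalizes one of Goldberg [Go66].

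Section 2 proves the upper bound. Section 3 contains the construction and the matching lower bound. In Section 4 we treat larger spectral radii, and in Section 5 we consider Möbius ladders.

## 2 An Eigenvalue Bound

The *skew adjacency matrix* $M$ of $T$ has $M_{vw}=1$ and $M_{wv}=-1$ for every arc $(v,w)$, and zero diagonal. Let $\lambda(T)$ be its spectral radius, which equals its operator norm $\|M\|$. The trace of $MM^T$ is $n(n-1)$, so $\sqrt{n-1}\le\lambda(T)\le n-1$.

A tournament on $n\ge3$ vertices is *Hadamard* if

$$MM^T=nI-J,$$

where $J$ is the all-ones matrix. Equivalently, it is regular and any two vertices have $(n-3)/4$ common out-neighbors and $(n-3)/4$ common in-neighbors. In this case $\lambda(T)=\sqrt n$.

It is convenient to work with the *advantage*

$$a(T)=2l(T)-\binom n2=\max_{\prec}\sum_{v\prec w}M_{vw},$$

where the maximum is over all linear orderings of $V$. If $V$ is partitioned into sets $U_1,\dots,U_k$, then

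$$a(T)\ge a(T[U_1])+\dots+a(T[U_k]). \tag{2}$$

Indeed, order each part optimally and list the parts either forward or backward. For one of these choices, the pairs in different parts have a nonnegative total.

**Theorem 1.** *Every tournament $T$ on $n\ge2$ vertices, with $\lambda=\lambda(T)$, satisfies*

$$a(T)\le\frac1\pi\lambda n\ln\frac n\lambda+3\lambda n.$$

*Proof.* Let $s=\lceil\lambda\rceil$ and $k=\lceil n/s\rceil$. Cut an optimal ordering into $k$ consecutive groups of at most $s$ vertices. The pairs inside groups contribute at most $n(s-1)/2\le\lambda n/2$.

Let $X$ be the $n\times k$ incidence matrix of the groups, so that $\|X^TMX\|\le\lambda s$. Let $S$ be the $k\times k$ skew-symmetric matrix with all entries above the diagonal equal to 1. The remaining pairs contribute

$$\tfrac12\operatorname{tr}(S^TX^TMX)\le\tfrac12\lambda s\,\|S\|_*,$$

where $\|S\|_*$ is the sum of the singular values of $S$.

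If $\omega^k=-1$, then $(1,\omega,\dots,\omega^{k-1})$ is an eigenvector of $S$ with eigenvalue $\omega+\dots+\omega^{k-1}=(1+\omega)/(1-\omega)$. Since $S$ is normal,

$$\|S\|_*=\sum_{j=1}^k\Big|\cot\frac{(2j-1)\pi}{2k}\Big|\le\frac{4k}\pi\sum_{j\le k/2}\frac1{2j-1}\le\frac{2k}\pi(\ln k+2).$$

Now $sk\le n+s$ and $k\le2n/\lambda$. Also $s(\ln k+2)\le s(k+1)\le3n$. Therefore

$$a(T)\le\frac{\lambda n}2+\frac\lambda\pi\Big(n\ln\frac{2n}\lambda+5n\Big),$$

which implies the stated bound. ∎

**Corollary 2.** *Every Hadamard tournament on $n$ vertices satisfies*

$$l(T)\le\frac12\binom n2+\frac1{4\pi}n^{3/2}\ln n+\frac32n^{3/2}.$$

## 3 Weak Hadamard Inequalities

The proof of Theorem 1 suggests what to look for. On functions that vary slowly along the ordering, $M$ should multiply positive frequencies by $i\sqrt n$ and negative frequencies by $-i\sqrt n$. We order the vertices by a sequence of digits in base $p$ and arrange this behavior for each digit separately. Each additional digit will multiply the number of vertices by $p^2$.

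### 3.1 Number-Theoretic Preliminaries

Fix an integer $R\ge5$ and put $B=R^2$. A prime $p$ is *$R$-admissible* if $p\equiv-1\pmod{B!}$. By the prime number theorem for arithmetic progressions, for fixed $R$ and $\varepsilon>0$, every interval $[y,(1+\varepsilon)y]$ with $y$ large enough contains an $R$-admissible prime.

Let $p$ be such a prime, and let $\chi$ be the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. Since $p\equiv7\pmod8$, we have $\chi(-1)=-1$ and $\chi(2)=1$. For an odd prime $q\le B$, quadratic reciprocity gives $\chi(q)=(-1)^{(q-1)/2}\big(\frac{-1}q\big)=1$. Hence

$$\chi(\beta)=\operatorname{sgn}\beta\qquad\text{for all integers }\beta\text{ with }1\le|\beta|\le B. \tag{3}$$

Write $\psi(t)=e^{2\pi it/p}$. The Fourier transform of a function $g$ on $\mathbb F_p^d$ is $\hat g(\xi)=\sum_xg(x)\psi(\xi\cdot x)$. Let $\delta_0$ be the indicator function of $0\in\mathbb F_p$. We shall use

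$$\hat\delta_0=1,\qquad\hat1=p\,\delta_0,\qquad\hat\chi=i\sqrt p\,\chi. \tag{4}$$

The last identity is Gauss's evaluation of the quadratic sum for $p\equiv3\pmod4$ [IR90, Ch. 6].

We also need a function of two variables that is constant on punctured lines through the origin. Such functions are familiar from partial-spread constructions [Di74]. What matters here is the choice of signs.

**Lemma 3.** *There is an even function $\eta$ on $\mathbb F_p^2$ with the following properties.*

1. *$\eta(z,b)=\pm1$ if $zb\ne0$, and $\eta(z,b)=0$ otherwise.*
2. *$\hat\eta(\zeta,\beta)=\pm p$ if $\zeta\beta\ne0$, and $\hat\eta(\zeta,\beta)=0$ otherwise.*
3. *$\hat\eta(\zeta,\beta)=p\operatorname{sgn}(\zeta\beta)$ for all integers with $1\le|\beta|\le B$ and $1\le|\zeta|<p/(2B)$.*

*Proof.* Suppose that $(\zeta,\beta)$ and $(\zeta',\beta')$ are in the range of property 3 and that $\zeta/\beta=\zeta'/\beta'$ in $\mathbb F_p$. The integer $\zeta\beta'-\zeta'\beta$ is divisible by $p$ and has absolute value less than $p$. So the two fractions are equal as rational numbers.

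We may therefore define $\sigma(\zeta/\beta)=\operatorname{sgn}(\zeta\beta)$ on these residues. They form a set closed under negation. For every other nonzero residue, let $\sigma$ be the sign of its representative in $(-p/2,p/2)$. Then $\sigma$ is odd, and so $\sum_{r\ne0}\sigma(r)=0$.

Set $\eta(z,b)=\sigma(-b/z)$ when $zb\ne0$, and $\eta(z,b)=0$ otherwise. This function is even and has property 1. Substituting $b=-rz$, we get

$$\hat\eta(\zeta,\beta)=\sum_{r\ne0}\sigma(r)\sum_{z\ne0}\psi\big(z(\zeta-r\beta)\big)=p\sum_{r\ne0:\ \zeta=r\beta}\sigma(r).$$

This equals $p\,\sigma(\zeta/\beta)$ if $\zeta\beta\ne0$, and it vanishes otherwise. ∎

### 3.2 The Tournaments

Fix $m\ge0$, and put $u=2m+3$ and $n=p^u$. The vertex set is $V=\mathbb F_p^u$. Its coordinates are indexed by the *positions* $0,1,\dots,2m+2$, taken modulo $u$.

A *matching* is a possibly empty set of disjoint pairs $(t,t+1)$ of positions. In such a pair, $t$ is a *left* position and $t+1$ is a *right* position. Positions in no pair are *free*. The number of free positions is always odd.

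**Lemma 4.** *Let $Z$ be a set of positions. If $Z$ omits some position, there is exactly one matching for which $Z$ contains all left positions and no free position. If $Z$ contains every position, there is none. The same holds with "right" in place of "left".*

*Proof.* The second assertion holds because some position is free. For the first, take $t_0\notin Z$. Then $t_0$ cannot be left, so $t_0+1$ cannot be right. Scan the positions $t_0+1,\dots,t_0+u$. A position is right exactly when its predecessor is left. Any other position must be left if it is in $Z$, and free if it is not. These rules determine all the roles. They do not make $t_0$ left, so they define a matching. Reflecting the cycle proves the last assertion. ∎

For a matching $\mu$, let

$$w_\mu(x)=\prod_{t\text{ left}}\delta_0(x_t)\prod_{t\text{ free}}\chi(x_t). \tag{5}$$

The sum of these functions is Turyn's construction [Tu71], applied to the Paley matrix. We alter $m+1$ of its terms. For $0\le j\le m$, let $\mu_j$ consist of the $m$ pairs

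$$(0,1),\dots,(2j-2,2j-1),\qquad(2j+1,2j+2),\dots,(2m-1,2m).$$

Its free positions are $2j$, $2m+1$ and $2m+2$. In the definition of $w_{\mu_j}$, we replace the factor $\chi(x_{2j})\chi(x_{2m+1})$ by $\eta(x_{2j},x_{2m+1})$. With this change, define

$$f=\sum_\mu w_\mu,\qquad M_{xy}=f(y-x).$$

**Theorem 5.** *The matrix $M$ is the skew adjacency matrix of a Hadamard tournament $T=T(R,p,m)$.*

*Proof.* We have $w_\mu(x)\ne0$ exactly when $x$ is zero at all left positions of $\mu$ and nonzero at all free positions. In that case $w_\mu(x)=\pm1$. By Lemma 4, $f(0)=0$ and $f(x)=\pm1$ for $x\ne0$. Each $w_\mu$ contains an odd number of factors $\chi$, and its other factors are even. So $f$ is odd and defines a tournament.

By (4) and Lemma 3, $\hat w_\mu(\xi)\ne0$ exactly when $\xi$ is zero at all right positions and nonzero at all free positions. In that case each pair of $\mu$ contributes a factor $p$ to the absolute value, and each free position contributes $\sqrt p$. Thus $|\hat w_\mu(\xi)|=\sqrt n$. By Lemma 4 again, $\hat f(0)=0$ and $|\hat f(\xi)|=\sqrt n$ for $\xi\ne0$.

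The characters of $V$ form an orthogonal basis of eigenvectors of $M$, with eigenvalues $\hat f(\xi)$. Hence $MM^T=nI-J$. ∎

Since $f$ is real and odd, we have in fact $\hat f(\xi)=\pm i\sqrt n$ for $\xi\ne0$.

### 3.3 The Ordering

For $0\le r\le m$, consider the subgroup

$$V_r=\{x\in V:\ x_{2t}=0\text{ for }0\le t<r\},$$

which has $n/p^r$ elements. The main theorem needs only $V_0=V$. The other cases are used in Section 4.

**Lemma 6.** *For $T=T(R,p,m)$ and $0\le r\le m$,*

$$a(T[V_r])\ge(m+1-r)\,|V_r|\sqrt n\;\gamma,\qquad\text{where}\quad\gamma=\Big(1-\frac5R\Big)\frac{\ln p}\pi-3\ln R.$$

*Proof.* Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and split it into $R$ intervals, each with at most $2p/R$ elements. The *cell* $c(x)$ of a vertex $x$ is the interval containing the residue of $x_{2m+1}+x_{2m+2}$. Order $V_r$ lexicographically by

$$\big(c(x),\ x_{2r},\ x_{2r+2},\ \dots,\ x_{2m}\big).$$

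By reversing the order of the cells if necessary, we make the total contribution of pairs in different cells nonnegative. Likewise, we break ties by a fixed ordering or by its reverse, so that the tied pairs have a nonnegative total.

For $r\le j\le m$, let $D_j$ be the contribution of the pairs whose order is decided by coordinate $2j$. It suffices to prove $D_j\ge|V_r|\sqrt n\,\gamma$.

We have

$$D_j=\frac12\sum_{x\in V_r}\sum_{y\in V}f(y-x)\,\mathbf 1[c(x)=c(y)]\,\operatorname{sgn}(y_{2j}-x_{2j})\prod_{t<j}\delta_0(y_{2t}-x_{2t}),$$

where the sign compares representatives in $\{0,\dots,p-1\}$. The product forces $y\in V_r$. Put $y=x+d$ and average over $x\in V_r$. The values $x_{2j}$ and $x_{2m+1}+x_{2m+2}$ are independent and uniform, so

$$D_j=\frac{|V_r|}2\sum_{d\in V}f(d)\,\kappa(d_{2m+1}+d_{2m+2})\,\varphi(d_{2j})\prod_{t<j}\delta_0(d_{2t}). \tag{6}$$

Here $\kappa(t)$ is the probability that a uniform $z\in\mathbb F_p$ lies in the same interval as $z+t$. Also $\varphi(0)=0$ and $\varphi(t)=1-2t/p$ for $1\le t\le p-1$.

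We next expand these functions in characters, representing frequencies by integers in $(-p/2,p/2)$. For a $p$-th root of unity $\omega\ne1$, we have $\sum_t\varphi(t)\omega^t=(1+\omega)/(1-\omega)$. Since also $\sum_t\varphi(t)=0$,

$$\varphi(t)=-i\sum_{\zeta\ne0}\operatorname{sgn}(\zeta)\,h_\zeta\,\psi(\zeta t),\qquad h_\zeta=\frac1p\Big|\cot\frac{\pi\zeta}p\Big|.$$

The function $\kappa$ is a sum of autocorrelations. With $C$ ranging over the $R$ intervals,

$$\kappa(t)=\sum_\beta\kappa_\beta\,\psi(\beta t),\qquad\kappa_\beta=\frac1{p^2}\sum_C|\hat{\mathbf 1}_C(\beta)|^2\ge0,\qquad\sum_\beta\kappa_\beta=\kappa(0)=1.$$

Finally, $\delta_0(t)=\frac1p\sum_\xi\psi(\xi t)$. Substituting into (6) gives

$$D_j=\frac{|V_r|\sqrt n}2\sum_\beta\sum_{\zeta\ne0}\kappa_\beta\,h_\zeta\,\operatorname{sgn}(\zeta)\,\theta(\beta,\zeta). \tag{7}$$

Here $\theta(\beta,\zeta)\in[-1,1]$ is the average of $\hat f(\xi)/(i\sqrt n)$ over the $p^j$ vectors $\xi$ with

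$$\xi_0,\xi_2,\dots,\xi_{2j-2}\text{ arbitrary},\qquad\xi_{2j}=\zeta,\qquad\xi_{2m+1}=\xi_{2m+2}=\beta,$$

and all other coordinates zero.

If $\beta\ne0$, each such $\xi$ is zero at the right positions of $\mu_j$ and nonzero at its free positions. By Lemma 4, only $\mu_j$ contributes to $\hat f(\xi)$, and

$$\hat f(\xi)=p^m\cdot\hat\eta(\zeta,\beta)\cdot i\sqrt p\,\chi(\beta).$$

Since $\sqrt n=p^{m+3/2}$, Lemma 3 and (3) show that

$$\operatorname{sgn}(\zeta)\,\theta(\beta,\zeta)=1\qquad\text{if }1\le|\beta|\le B\text{ and }1\le|\zeta|<p/(2B). \tag{8}$$

It remains to bound the weight of the other frequencies. We have $\kappa_0=\sum_C|C|^2/p^2\le2/R$. For $\beta\ne0$, summing a geometric series gives $|\hat{\mathbf 1}_C(\beta)|\le p/(2|\beta|)$, so $\kappa_\beta\le R/(4\beta^2)$. Therefore

$$\rho:=\kappa_0+\sum_{|\beta|>B}\kappa_\beta\le\frac2R+\frac R{2B}=\frac5{2R}.$$

From $1/z-1\le\cot z\le1/z$ on $(0,\pi/2)$, and from $p>2B$, we obtain

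$$H:=\sum_{\zeta\ne0}h_\zeta\ge\frac2\pi\ln p-2,\qquad H':=\sum_{|\zeta|\ge p/(2B)}h_\zeta\le\frac2\pi(1+\ln B).$$

The weights $\kappa_\beta h_\zeta$ in (7) total $H$, and those not covered by (8) total at most $\rho H+H'$. The double sum in (7) is therefore at least

$$(1-2\rho)H-2H'\ge\Big(1-\frac5R\Big)\frac2\pi\ln p-2-\frac4\pi(1+2\ln R)\ge2\gamma,$$

where we used $R\ge5$. This proves the required bound on $D_j$. ∎

### 3.4 Strength

We can now show that the leading constant in Corollary 2 is best possible.

**Theorem 7.** *For every $\varepsilon>0$ and every sufficiently large $N$, there is a Hadamard tournament $T$ on $n$ vertices, $N\le n\le(1+\varepsilon)N$, with*

$$l(T)\ge\frac12\binom n2+\Big(\frac1{4\pi}-\varepsilon\Big)n^{3/2}\ln n.$$

*It can be taken to be a Cayley tournament of an elementary abelian group.*

*Proof.* Apply Lemma 6 with $r=0$. Since $\ln n=(2m+3)\ln p$, the tournament $T(R,p,m)$ satisfies

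$$\frac{a(T)}{n^{3/2}\ln n}\ge\frac{m+1}{2m+3}\Big(\frac{1-5/R}\pi-\frac{3\ln R}{\ln p}\Big).$$

Fix $R$ and $m$ so large that the right-hand side exceeds $\frac1{2\pi}-2\varepsilon$ for all large $p$. For all large $N$ there is an $R$-admissible prime with $N\le p^{2m+3}\le(1+\varepsilon)N$. The result follows from $l(T)=\frac12\binom n2+\frac12a(T)$. ∎

The strength of (1) is $2-2a(T)/\big(\binom n2+a(T)\big)$. Corollary 2 and Theorem 7 therefore give the following.

**Corollary 8.** *Every Hadamard inequality on $n$ vertices has strength at least*

$$2-\frac2\pi\cdot\frac{\ln n}{\sqrt n}-O\Big(\frac1{\sqrt n}\Big).$$

*There is an infinite family of Hadamard inequalities of strength $2-(\frac2\pi+o(1))\ln n/\sqrt n$.*

The same results determine the worst case for the *dicycle strength* of [GH96]. In its definition, the numerator $\binom n2$ is replaced by the maximum of the left-hand side of (1) over the dicycle relaxation.

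For a Hadamard tournament this maximum is $\frac23\binom n2$. Every arc lies in $(n+1)/4$ directed triangles, so summing their inequalities gives the upper bound. The point with value $2/3$ on the arcs of $T$ and $1/3$ on their reversals attains it. The dicycle strength is thus two thirds of the strength, and for our family it equals $\frac43-(\frac4{3\pi}+o(1))\ln n/\sqrt n$.

These results do not determine the order of $a(T)$ for the Paley tournaments themselves. They show that any improvement of the leading term of Corollary 2 for those tournaments must use more than the Hadamard property and translation invariance. We also leave open whether our inequalities define facets, and whether some other infinite family of Hadamard tournaments has $a(T)=O(n^{3/2})$.

## 4 Larger Spectral Radii

Subtournaments and blow-ups of our examples show that Theorem 1 is sharp well beyond the Hadamard case.

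**Theorem 9.** *Fix $\delta>0$, and let $\lambda=\lambda(n)$ satisfy $(1+\delta)\sqrt n\le\lambda=o(n)$. The maximum of $l(T)$ over all tournaments on $n$ vertices with $\lambda(T)\le\lambda$ is*

$$\frac12\binom n2+\Big(\frac1{2\pi}+o(1)\Big)\lambda n\ln\frac n\lambda.$$

*Proof.* The bound in Theorem 1 is increasing in $\lambda$ on $(0,n]$, and $\ln(n/\lambda)\to\infty$. This gives the upper bound.

For the lower bound, fix $0<\varepsilon<1/10$ with $(1-\varepsilon)(1+\delta)\ge1$. For large $n$, we construct a tournament with spectral radius at most $\lambda$ and advantage at least $(\frac1\pi-O(\varepsilon))\lambda n\ln(n/\lambda)$.

*Case 1: $\lambda\le n^{3/4}$.* Take $R=m=\lceil1/\varepsilon\rceil$, and choose an $R$-admissible prime $p$ such that $N=p^{2m+3}$ lies between $(1-\varepsilon)^2\lambda^2$ and $\lambda^2$. Then $T_0=T(R,p,m)$ has $N\ge n$ vertices, and all its subtournaments have spectral radius at most $\lambda$. Moreover,

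$$\ln p\le\frac{2\ln\lambda}{2m+3}\le3\varepsilon\ln\frac n\lambda.$$

Let $r$ be the least integer with $N/p^r\le\varepsilon n$. Then $r\ge1$ and $N/p^r>\varepsilon n/p$. For large $n$,

$$(m+1-r)\ln p=\ln\frac{N/p^r}{\sqrt{pN}}\ge\ln\frac{\varepsilon n}\lambda-\frac32\ln p\ge(1-5\varepsilon)\ln\frac n\lambda.$$

In particular, $r\le m$.

Take $\lfloor n/|V_r|\rfloor$ cosets of $V_r$, which cover at least $(1-\varepsilon)n$ vertices, and add further vertices of $T_0$ to reach $n$. Each coset induces a copy of $T_0[V_r]$. By (2) and Lemma 6, the resulting subtournament has advantage at least

$$(1-\varepsilon)\,n\sqrt N\,(m+1-r)\,\gamma.$$

Since $\gamma\ge(1-6\varepsilon)(\ln p)/\pi$ for large $n$, this is the required bound.

*Case 2: $\lambda>n^{3/4}$.* By Theorem 7, there is a Hadamard tournament $T_0$ of order $k$ with

$$(1+3\varepsilon)\frac{n^2}{\lambda^2}\le k\le(1+5\varepsilon)\frac{n^2}{\lambda^2},\qquad a(T_0)\ge\Big(\frac1{2\pi}-2\varepsilon\Big)k^{3/2}\ln k.$$

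Let $M_0$ be its matrix, and put $s=\lceil n/k\rceil$. Let $Q$ be the matrix of an $s$-vertex subtournament of a Paley tournament on $O(s)$ vertices. Then $M_0\otimes J+I\otimes Q$ defines a tournament on $ks$ vertices. For large $n$ its spectral radius is at most

$$s\sqrt k+O(\sqrt s)\le\frac\lambda{\sqrt{1+3\varepsilon}}+O(\sqrt n)\le\lambda.$$

Its advantage is at least $s^2a(T_0)\ge(\frac1\pi-O(\varepsilon))\lambda n\ln(n/\lambda)$. Delete $ks-n<k=O(\sqrt n)$ vertices. This does not increase the spectral radius, and it lowers the advantage by only $O(n^{3/2})=o(\lambda n)$. ∎

## 5 Möbius Ladders

Goemans and Hall left open whether the Paley inequalities belong to the general class of Möbius ladder inequalities of Grötschel, Jünger and Reinelt [GJR85]. We answer this for all Hadamard inequalities on at least seven vertices.

We need only the following part of the definition. A Möbius ladder is a union of $k=2r+1\ge3$ dicycles $C_1,\dots,C_k$, with indices taken modulo $k$. It has arcs $e_j\in C_j\cap C_{j+1}$ such that:

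- (a) for every $j$, deleting $e_{j+1},e_{j+3},\dots,e_{j+2r-1}$ leaves $C_j$ as the only dicycle;
- (b) a smallest feedback arc set, that is, a smallest set of arcs meeting every dicycle, has $r+1$ arcs.

**Theorem 10.** *No Hadamard tournament on $n\ge7$ vertices is a Möbius ladder. In particular, the Paley facets on 11 and 19 vertices are not Möbius ladder inequalities.*

*Proof.* Suppose that $T=(V,A)$ is both, and write $g_t=e_{2t}$. Adding $e_j=e_{j+2r+1}$ to the set in (a) gives a feedback arc set. Thus every set

$$F_t=\{g_t,g_{t+1},\dots,g_{t+r}\}$$

is a feedback arc set. By (b), it is a smallest one and its $r+1$ listed arcs are distinct. Any two indices occur together in some $F_t$, so all $k$ arcs $g_t$ are distinct. For any two of these arcs, some $F_t$ contains the first but not the second. By minimality, $F_t$ is exactly the set of backward arcs of any topological ordering of $A\setminus F_t$.

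Call an arc *fixed* if it is not one of the $g_t$. Two opposite orderings have disjoint sets of backward arcs, so $|A|\ge2(r+1)>k$. Hence a fixed arc exists.

We claim that if $(x,y)$, $(y,z)$ and $(x,z)$ are arcs and one of the first two is fixed, then $(x,z)$ is fixed. Otherwise some $F_t$ contains $(x,z)$ but neither of the other two. The corresponding ordering would satisfy both $x\prec y\prec z$ and $z\prec x$, which is impossible.

In a Hadamard tournament, the out-neighbors of a vertex induce a regular tournament, and regular tournaments are strongly connected. By the claim, if one arc leaving a vertex is fixed, then all arcs leaving it are fixed. The same argument applies to the arcs entering a vertex.

Now take a vertex $x$ whose outgoing arcs are fixed. Any other vertex $x'$ has a common out-neighbor $z$ with $x$, since $(n-3)/4\ge1$. As $(x,z)$ is fixed, so is $(x',z)$, and hence so is every arc leaving $x'$. Thus all arcs are fixed, which contradicts the existence of the arcs $g_t$. ∎
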